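# Picard Iteration with Memory for Right Bregman Nonexpansive Operators in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the Picard convergence theorem of Martín-Márquez, Reich and Sabach to iterations in which the operator acts on a weighted mean of all the previous iterates, computed with summable errors. When the Green function of the weights has column limits, a zero-one law divides the weights into two types. For the first type we obtain weak convergence outside thin sets of indices, under the original hypotheses on the operator and on the Bregman function. Further conditions on the weights give ordinary weak convergence and, if the function is totally convex on bounded sets, remove the hypothesis of asymptotic regularity. For the second type we obtain norm convergence for fully right Bregman strongly nonexpansive operators. Here the function must be finite, cofinite and totally convex on bounded sets, with a weakly sequentially continuous gradient. In this last setting, and with summable errors allowed, we characterize the weights that guarantee weak convergence and those that guarantee norm convergence.

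2010 Mathematics Subject Classification: 47H09, 47H10, 47J25, 52A41, 60J10.

Key words and phrases. Bregman distance, Bregman strongly nonexpansive operator, Green function, mean value iteration, Picard iteration, reflexive Banach space, totally convex function.

## 1 Introduction

Operators that are nonexpansive with respect to a Bregman distance come in a left and a right variant. For the right variant, Martín-Márquez, Reich and Sabach [14, Theorem 7.5] proved a convergence theorem which needs no weak continuity of the gradient. It states that the Picard iterates of an asymptotically regular, strictly right quasi-Bregman nonexpansive operator converge weakly, provided there is an asymptotic fixed point. Strongly nonexpansive operators are covered by [14, Corollary 7.6]. See [16] for related results on Bregman monotone sequences.

In this paper we determine how far these theorems extend when the iteration has memory. We consider the mean value process of Mann [13],

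$$x_n=Ty_n,\qquad y_n=\sum_{j<n}a_{n,j}x_j ,\tag{1}$$

and allow summable errors in $y_n$. The Picard iteration is the case $a_{n,n-1}=1$. The Krasnosel'skii–Mann iteration and the Halpern iteration [10] are other instances.

The closest earlier work is that of Combettes and Pennanen [5], continued by Combettes and Glaudin [4]. They prove weak convergence in Hilbert space when the weights are *concentrating*, a sufficient condition phrased in terms of scalar recursions. Picard and Mann type iterations with left Bregman distances are studied in [15]. Strong convergence of the Halpern iteration for strongly nonexpansive operators is proved in [17] and, for left Bregman distances, in [18]. We are not aware of a necessary and sufficient condition on general weights in (1), even in Hilbert space.

We regard the weights as the transition probabilities of a Markov chain which runs backward through the indices. Markov chains have been used before to estimate the residuals of Mann iterations [2, 6]. Chains started at infinity and limits outside thin sets are classical notions of potential theory [7, 12]. With these tools we prove the following.

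- The weights must be *ergodic* if all inexact orbits are to converge. Ergodic weights are either of *Picard type* or of *Halpern type*.
- For weights of Picard type, the two theorems of [14] hold outside thin sets of indices (Theorem 4.2). This result contains both of them. It also gives weak convergence of the means $y_n$ for weights that are not concentrating, such as arbitrary weights with $c/n\le a_{n,j}\le C/n$.
- For weights of Halpern type, the orbits of fully right Bregman strongly nonexpansive operators converge in norm (Theorem 5.1). This needs stronger assumptions on the Bregman function, including weak sequential continuity of its gradient.
- Under these stronger assumptions, our conditions on the weights are necessary and sufficient (Theorem 6.3). The counterexamples live in Hilbert space. They use summable errors and possibly discontinuous operators.

Section 2 fixes the terminology and Section 3 introduces the Markov chain. Sections 4 and 5 treat the two types of weights, and Section 6 proves necessity. The last section contains applications. For instance, in the setting of Theorem 5.1, a stationary aperiodic memory guarantees norm convergence exactly when its mean delay is infinite.

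## 2 Preliminaries

Throughout, $X$ is a real reflexive Banach space. The function $f:X\to(-\infty,+\infty]$ is *admissible*, that is, proper, convex, lower semicontinuous and Gâteaux differentiable on $\operatorname{int}\operatorname{dom}f$. It is *cofinite* if its conjugate $f^*$ is finite everywhere. The Bregman distance is

$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

A direct computation gives

$$D_f(x,z)-D_f(x,y)=\langle\nabla f(y)-\nabla f(z),x-z\rangle-D_f(z,y).\tag{2}$$

For $E\subset\operatorname{int}\operatorname{dom}f$ and $t>0$, set

$$\nu_f(E,t):=\inf\{D_f(x,y):y\in E,\ x\in\operatorname{dom}f,\ \|x-y\|\ge t\}.$$

The function $f$ is *totally convex* if $\nu_f(E,t)>0$ for all singletons $E$ and all $t>0$. It is *totally convex on bounded sets* if this holds for all bounded $E$. By convexity, these definitions agree with those of [3, 14]. If $f$ is totally convex, then the sublevel sets of $D_f(\cdot,p)$ are bounded [14, Proposition 2.5], and $D_f(x_n,p)\to0$ implies $x_n\to p$.

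From now on $f$ is totally convex, $K$ is a nonempty, closed and convex subset of $\operatorname{int}\operatorname{dom}f$, and $T:K\to K$. A point $u\in K$ belongs to the *asymptotic fixed point set* $\widehat{\operatorname{Fix}}(T)$ if there are $u_n\in K$ with $u_n\rightharpoonup u$ and $\|u_n-Tu_n\|\to0$.

**Definition 2.1** (Right Bregman nonexpansive operators [14])**.** The operator $T$ is *strictly R-QBNE* if

$$D_f(Tx,p)\le D_f(x,p)\tag{3}$$

for all $x\in K$ and $p\in\widehat{\operatorname{Fix}}(T)$. It is *strictly R-BSNE* if, moreover, for each such $p$ and each bounded sequence $\{u_n\}\subset K$,

$$D_f(u_n,p)-D_f(Tu_n,p)\to0\quad\Longrightarrow\quad D_f(u_n,Tu_n)\to0 .$$

Taking $x=p$ in (3) shows that $\widehat{\operatorname{Fix}}(T)=\operatorname{Fix}(T)$ for these operators. We denote this set by $F$. In particular, strictly R-BSNE operators are *fully R-BSNE* in the terminology of [14].

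The next lemma is the Opial-type argument of [14, Proposition 7.2], stated for nets.

**Lemma 2.2** (Weak cluster points)**.** *Let $T$ be strictly R-QBNE, and let $\{y_n\}\subset K$ and $x_n=Ty_n$ be bounded. Let $(k_\alpha)$ and $(l_\alpha)$ be nets of indices along which $\|x_n-y_n\|\to0$. Suppose that $x_{k_\alpha}\rightharpoonup u$ and $x_{l_\alpha}\rightharpoonup v$. Then $u,v\in F$. If, in addition, $D_f(x_{k_\alpha},p)-D_f(x_{l_\alpha},p)\to0$ for every $p\in F$, then $u=v$.*

*Proof.* The closed span of the points $x_n,y_n$ is separable and reflexive, so its bounded subsets are weakly metrizable. We can therefore select a sequence of points $y_{k_\alpha}$ which converges weakly to $u$ and along which $\|x_n-y_n\|\to0$. Hence $u\in F$, and likewise $v\in F$.

Subtracting the hypothesis for $p=v$ from the one for $p=u$, we get $\langle\nabla f(v)-\nabla f(u),x_{k_\alpha}-x_{l_\alpha}\rangle\to0$. Thus

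$$D_f(u,v)+D_f(v,u)=\langle\nabla f(v)-\nabla f(u),v-u\rangle=0,$$

and $u=v$. □

**Definition 2.3** (Averaging matrices and orbits)**.** An *averaging matrix* is an array $A=(a_{n,j})_{0\le j<n}$ of nonnegative numbers such that $\sum_{j<n}a_{n,j}=1$ for $n\ge1$ and $\lim_n a_{n,j}=0$ for each $j$. We write $(Av)_n:=\sum_{j<n}a_{n,j}v_j$.

An *$A$-orbit* of $T$ is a pair of sequences $\{x_n\}_{n\ge0}$ and $\{y_n\}_{n\ge1}$ in $K$ such that, with $\bar y_n:=(Ax)_n$,

$$x_n=Ty_n\quad(n\ge1),\qquad\sum_{n\ge1}\big(\|y_n-\bar y_n\|+|f(y_n)-f(\bar y_n)|\big)<\infty .\tag{4}$$

The orbit is *exact* if $y_n=\bar y_n$ for all $n$.

## 3 The Markov chain of an averaging matrix

Let $A$ be an averaging matrix. Under the probability $\mathbb P_n$, let $Z_0=n,Z_1,Z_2,\dots$ be the Markov chain which moves from $k\ge1$ to $j<k$ with probability $a_{k,j}$ and stays at $0$. Let $Z\subset\mathbb N=\{0,1,\dots\}$ be the set of visited states, and put

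$$\sigma_m:=\max(Z\cap[0,m]).$$

The *Green function* is $G(n,k):=\mathbb P_n(k\in Z)$. Equivalently, $G(k,k)=1$, $G(n,k)=0$ for $n<k$, and $G(n,k)=\sum_{j<n}a_{n,j}G(j,k)$ for $n>k$. By induction, if $v_n=(Av)_n-c_n$ for all $n\ge1$, then

$$v_n=v_0-\sum_{k\ge1}G(n,k)c_k .\tag{5}$$

**Definition 3.1** (Ergodic matrices)**.** The matrix $A$ is *ergodic* if $g_k:=\lim_{n}G(n,k)$ exists for every $k$.

**Proposition 3.2** (The chain started at infinity)**.** *Let $A$ be ergodic. There is a probability $\mathbb P$ on the subsets $Z$ of $\mathbb N$ with the following properties.*

(i) *$\mathbb P_n(B)\to\mathbb P(B)$ for every event $B$ that depends on only finitely many indices.*

(ii) *Given $k\in Z$, the set $Z\cap[0,k]$ has law $\mathbb P_k$ and is independent of $Z\cap(k,\infty)$.*

(iii) *$\mathbb P(k\in Z)=g_k$, and*
$$\nu_k:=\mathbb P(\max Z=k)=g_k-\sum_{l>k}g_la_{l,k}.$$

(iv) *The probability that $Z$ is infinite is either $0$ or $1$.*

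*Proof.* For $n>m\ge k$ we have

$$\mathbb P_n(\sigma_m=k)=G(n,k)-\sum_{k<l\le m}G(n,l)a_{l,k}.\tag{6}$$

Given $\sigma_m=k$, the set $Z\cap[0,m]$ has law $\mathbb P_k$. Hence the laws of $Z\cap[0,m]$ converge as $n\to\infty$. The limits are consistent in $m$, so they define $\mathbb P$, and (i) holds. Property (ii) is the Markov property, which passes to the limit. Letting $n\to\infty$ and then $m\to\infty$ in (6) gives (iii).

Let $I$ be the event that $Z$ is infinite, and let $B$ depend only on $Z\cap[0,m]$. By (ii), for $M>m$,

$$\mathbb P(B\cap I\cap\{\sigma_M>m\})=\sum_{m<k\le M}\mathbb P(I\cap\{\sigma_M=k\})\,\mathbb P_k(B).$$

On $I$ we have $\sigma_M\to\infty$, while $\mathbb P_k(B)\to\mathbb P(B)$ as $k\to\infty$. Therefore $\mathbb P(B\cap I)=\mathbb P(B)\mathbb P(I)$. Such events $B$ generate the $\sigma$-algebra, so $I$ is independent of itself. □

**Definition 3.3** (Types and thin sets)**.** Let $A$ be ergodic.

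(i) $A$ is of *Picard type* if $Z$ is $\mathbb P$-almost surely infinite, that is, if all $\nu_k$ vanish. Otherwise $\sum_k\nu_k=1$ and $A$ is of *Halpern type*.

(ii) A set $S\subset\mathbb N$ is *thin* if $Z\cap S$ is $\mathbb P$-almost surely finite. A sequence converges *finely* to $L$ if, for each neighborhood $U$ of $L$, the indices of the terms outside $U$ form a thin set.

(iii) $A$ *neglects thin sets* if $\sum_{j\in S}a_{n,j}\to0$ for every thin set $S$.

(iv) $A$ is *overlapping* if there is $\kappa>0$ such that, for all large $j$,
$$\sum_{k>j}g_ka_{k,j}\,\omega(k,j)\ge\kappa g_j,\qquad\text{where }\ \omega(k,j):=\sum_{i<j}\min\{a_{k,i},a_{j,i}\}.$$

Finite unions of thin sets are thin. By the Borel–Cantelli lemma, $S$ is thin if $\sum_{k\in S}g_k<\infty$. On the other hand, an infinite set $S$ satisfies

$$\mathbb P(Z\cap S\text{ is infinite})\ge\limsup_{k\in S}g_k .$$

Thus all thin sets are finite if and only if $\liminf_kg_k>0$. In that case $A$ neglects thin sets. A matrix which neglects thin sets is of Picard type, since $\mathbb N$ cannot then be thin.

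The following is a simple form of the classical fine limit theorem [7]. We include a proof.

**Proposition 3.4** (Fine limits)**.** *Let $A$ be ergodic. Suppose that $v_n\ge0$ and $v_n=(Av)_n-c_n$ for $n\ge1$, where $\sum_n\max\{-c_n,0\}<\infty$. Then $\{v_n\}$ converges finely to a real number.*

*Proof.* By (5) and Fatou's lemma, $\sum_kg_k|c_k|<\infty$. Put $L:=v_0-\sum_{k\ge1}g_kc_k$.

Fix $\eta>0$, and take $m$ so large that $r_m:=\sum_{k>m}g_k|c_k|<\eta$. Let $w_n:=\sum_{k>m}G(n,k)|c_k|$. By (5), $|v_n-L|\le2\eta+w_n$ for all large $n$.

Let $S$ be a finite subset of $\{n:w_n>\eta\}$. Conditioning on the largest element of $Z\cap S$ and using Proposition 3.2(ii), we obtain

$$r_m=\mathbb E\sum_{k\in Z,\ k>m}|c_k|\ \ge\ \eta\,\mathbb P(Z\cap S\ne\emptyset).$$

Hence $Z$ meets $\{n:|v_n-L|>3\eta\}$ infinitely often with probability at most $r_m/\eta$. Now let $m\to\infty$. □

**Remark 3.5** (Concentrating matrices)**.** In [5], $A$ is called concentrating if every nonnegative sequence with $v_n\le(Av)_n+\varepsilon_n$, where $\{\varepsilon_n\}$ is summable, converges. This holds if and only if $A$ is ergodic and $\liminf_kg_k>0$.

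Sufficiency follows from Proposition 3.4. Conversely, the choice $v_n=G(n,k)$ shows that a concentrating matrix is ergodic. If $\liminf_kg_k=0$, choose $S=\{k_1<k_2<\cdots\}$ such that $G(n,k_i)\le2^{-i-1}$ for $n\ge k_{i+1}$. The sequence $v_n=\mathbb P_n(Z\cap S=\emptyset)$ satisfies $v\le Av$. On $S$ we have $v=0$ and $Av\ge1/2$, so $v$ does not converge. ◊

## 4 Weak convergence for matrices of Picard type

Consider an $A$-orbit of $T$, and a point $p\in\operatorname{int}\operatorname{dom}f$ for which (3) holds for all $x\in K$. We use the notation

$$V_n(p):=D_f(x_n,p),\qquad d_n(p):=D_f(y_n,p)-D_f(x_n,p)\ge0,$$

$$\varepsilon_n(p):=D_f(y_n,p)-D_f(\bar y_n,p),\qquad J_n:=\sum_{j<n}a_{n,j}D_f(x_j,\bar y_n)\ge0 .$$

By (4), $\sum_n|\varepsilon_n(p)|<\infty$.

**Proposition 4.1** (Basic estimates)**.** *The orbit is bounded, and*

$$V_n(p)=(AV(p))_n-J_n-d_n(p)+\varepsilon_n(p),\tag{7}$$

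$$\sup_n\sum_{k\ge1}G(n,k)\big(J_k+d_k(p)\big)<\infty .\tag{8}$$

*If $f$ is totally convex on bounded sets, $T$ is strictly R-BSNE and $p\in F$, then for each $\eta>0$ there is $c>0$ such that*

$$d_n(p)\le c\quad\Longrightarrow\quad\|x_n-y_n\|\le\eta .\tag{9}$$

*Proof.* Both $J_n$ and $(AV(p))_n-D_f(\bar y_n,p)$ equal $\sum_ja_{n,j}f(x_j)-f(\bar y_n)$. This gives (7). By (5),

$$V_n(p)+\sum_{k\ge1}G(n,k)\big(J_k+d_k(p)\big)\le V_0(p)+\sum_k|\varepsilon_k(p)| .$$

This proves (8) and the boundedness of $\{x_n\}$, and hence of $\{y_n\}$.

If (9) failed, there would be indices $n_i$ with $d_{n_i}(p)\to0$ and $\|x_{n_i}-y_{n_i}\|>\eta$. Definition 2.1 would give $D_f(y_{n_i},x_{n_i})\to0$, contrary to total convexity on bounded sets. □

**Theorem 4.2** (Weak convergence)**.** *Let $f$ be admissible and totally convex, and let $T:K\to K$ be strictly R-QBNE with $F\ne\emptyset$. Let $A$ be ergodic and of Picard type, and consider an $A$-orbit of $T$. Assume one of the following:*

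(a) *$\|y_n-Ty_n\|\to0$;*

(b) *$f$ is totally convex on bounded sets and $T$ is strictly R-BSNE;*

(c) *$f$ is totally convex on bounded sets and $A$ is overlapping.*

*Then $\{x_n\}$ converges finely, in the weak topology, to a point $z\in F$. Moreover:*

(i) *if $\liminf_kg_k>0$, then $x_n\rightharpoonup z$ and $y_n\rightharpoonup z$;*

(ii) *if $A$ neglects thin sets, then $y_n\rightharpoonup z$.*

*Proof.* First we claim that $\|x_n-y_n\|\to0$ finely. In case (a) there is nothing to prove. For the other cases, fix $p\in F$. By (8) and Fatou's lemma,

$$\sum_kg_k\big(J_k+d_k(p)\big)<\infty .$$

Thus $\{k:d_k(p)>c\}$ is thin for each $c>0$. In case (b) the claim now follows from (9).

In case (c), fix $\eta>0$ and put

$$S:=\{j\ge1:\|x_j-\bar y_j\|\ge\eta\},\qquad\beta:=\nu_f(\{\bar y_k:k\ge1\},\eta/3)>0 .$$

Let $j\in S$ and $i<j<k$. At least one of the numbers $\|x_j-\bar y_k\|$, $\|x_i-\bar y_k\|$ and $\|x_i-\bar y_j\|$ is at least $\eta/3$. Hence

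$$\beta\le D_f(x_j,\bar y_k)+D_f(x_i,\bar y_k)+D_f(x_i,\bar y_j).$$

Multiplying by $\min\{a_{k,i},a_{j,i}\}$ and summing over $i<j$, we get

$$\beta\,\omega(k,j)\le D_f(x_j,\bar y_k)+J_k+J_j .$$

Now multiply by $g_ka_{k,j}$ and sum over $k>j$ and $j\in S$. Since $\sum_{k>j}g_ka_{k,j}\le g_j$ by Proposition 3.2(iii), we find

$$\beta\sum_{j\in S}\sum_{k>j}g_ka_{k,j}\,\omega(k,j)\le3\sum_kg_kJ_k<\infty .$$

As $A$ is overlapping, $\sum_{j\in S}g_j<\infty$. So $S$ is thin, and the claim follows because $y_n-\bar y_n\to0$.

Since $A$ is of Picard type, the complements of the thin sets form a proper filter $\mathcal F$. By weak compactness, $\{x_n\}$ has a weak cluster point $z$ along $\mathcal F$. Suppose that $S:=\{n:x_n\notin U\}$ is not thin for some weakly open neighborhood $U$ of $z$.

For each pair $\alpha=(B,W)$, where $B\in\mathcal F$ and $W$ is a weak neighborhood of $z$, choose $k_\alpha\in B$ with $x_{k_\alpha}\in W$, and choose $l_\alpha\in B\cap S$. After passing to a subnet, $x_{k_\alpha}\rightharpoonup z$ and $x_{l_\alpha}\rightharpoonup v\notin U$.

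Both nets of indices are eventually in each member of $\mathcal F$. By the claim, $\|x_n-y_n\|\to0$ along both. By (7) and Proposition 3.4, $V_{k_\alpha}(p)-V_{l_\alpha}(p)\to0$ for every $p\in F$. Lemma 2.2 gives $v=z$, a contradiction. Thus $\{x_n\}$ converges finely to $z$, and $z\in F$ by the same lemma.

Under the hypothesis of (i), thin sets are finite, so $x_n\rightharpoonup z$. The assertion about $y_n$ in (i) is a special case of (ii).

To prove (ii), let $\xi\in X^*$ and $\eta>0$. The set $S:=\{j:|\langle\xi,x_j-z\rangle|>\eta\}$ is thin, and

$$|\langle\xi,\bar y_n-z\rangle|\le\eta+\|\xi\|\sup_j\|x_j-z\|\sum_{j\in S}a_{n,j}.$$

The last term tends to zero. Hence $\bar y_n\rightharpoonup z$, and so $y_n\rightharpoonup z$. □

**Remark 4.3** (The Picard iteration)**.** If $a_{n,n-1}=1$ for all $n$, then $g_k=1$ for all $k$, and the exact orbits are $x_n=T^nx_0$. Cases (a) and (b) then reduce to Theorem 7.5 and Corollary 7.6 of [14], respectively. In case (c), neither asymptotic regularity nor strong nonexpansivity is assumed. ◊

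## 5 Norm convergence for matrices of Halpern type

For a matrix of Halpern type, the early iterates act as anchors. Different rows may favor different anchors, so the usual proof for the Halpern iteration does not apply. The main task is to show that the anchor selected by the chain is almost uncorrelated with the point to which it is added.

**Theorem 5.1** (Norm convergence)**.** *Let $f:X\to\mathbb R$ be admissible, cofinite and totally convex on bounded sets, and let $\nabla f$ be weakly sequentially continuous. Let $T:K\to K$ be strictly R-BSNE with $F\neq\emptyset$. Let $A$ be ergodic and of Halpern type. Then, for every $A$-orbit, $\{x_n\}$ and $\{y_n\}$ converge in norm to a point $z\in F$ which satisfies*

$$\langle\nabla f(p)-\nabla f(z),w-z\rangle\le0\quad\text{for all }p\in F,\qquad\text{where }\ w:=\sum_j\nu_jx_j .\tag{10}$$

*Proof.* The orbit is bounded by Proposition 4.1, so $w$ is well defined.

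*Step 1: The point $z$.* Let $C$ be the closed convex hull of $\nabla f(F)$. Inequality (3) can be written as

$$\langle\xi,x-Tx\rangle\le f(x)-f(Tx),\qquad\xi=\nabla f(p).$$

In this form it extends to all $\xi\in C$.

The function $f^*-\langle\cdot,w\rangle$ is convex and continuous. It is coercive because $f$ is bounded above near $w$. Let $\zeta$ minimize it over $C$. By the subdifferential sum rule, there is $z\in\partial f^*(\zeta)$ with $\langle\xi-\zeta,w-z\rangle\le0$ for all $\xi\in C$. Since $\zeta=\nabla f(z)$, the inequality in (10) holds, and so does (3) with $p=z$.

It suffices to prove that $V_n(z)\to0$. Indeed, then $x_n\to z$ and $y_n\to z$. Moreover $z\in K$, and (3) with $x=p=z$ gives $Tz=z$.

Put $\xi_k:=\nabla f(\bar y_k)-\nabla f(z)$. As $\nabla f$ is weakly sequentially continuous and $X$ is reflexive, $\{\xi_k\}$ is bounded. Let $R$ be a common bound for $\|\xi_k\|$, $\|x_k\|$ and $\|z\|$.

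Fix $\eta>0$ and choose $m$ such that

$$\sum_{j>m}\nu_j<\eta,\qquad\sum_{k>m}|\varepsilon_k(z)|<\eta .$$

Write $\sigma:=\sigma_m$ and $w_m:=\mathbb E\,x_\sigma$. Then $\|w_m-w\|\le2R\eta$.

For $n>m$, let $\tau$ be the state which the chain occupies just before $\sigma$. Thus

$$\mathbb P_n(\tau=k,\ \sigma=j)=G(n,k)a_{k,j},\qquad j\le m<k .$$

By (7) and (2), for $k>m$,

$$\begin{aligned}V_k(z)&\le\sum_{j>m}a_{k,j}V_j(z)+\sum_{j\le m}a_{k,j}\big(D_f(x_j,z)-D_f(x_j,\bar y_k)\big)+|\varepsilon_k(z)|\\&\le\sum_{j>m}a_{k,j}V_j(z)+\sum_{j\le m}a_{k,j}\langle\xi_k,x_j-z\rangle+|\varepsilon_k(z)| .\end{aligned}$$

Iterating this inequality yields

$$V_n(z)\le\mathbb E_n\langle\xi_\tau,x_\sigma-z\rangle+\eta .\tag{11}$$

*Step 2: A compactness argument.* Fix $p_0\in F$. We claim that there are $c>0$, $M_0>m$ and $p_1,\dots,p_r\in F$ such that the set $\Gamma:=\{k>M_0:d_k(p_0)\le c\}$ has the following two properties:

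$$\langle\xi_k,w-z\rangle\le\eta\qquad(k\in\Gamma),\tag{12}$$

$$\max_s|V_k(p_s)-V_l(p_s)|\le c\ \Longrightarrow\ \max_{j\le m}|\langle\xi_k-\xi_l,x_j-w_m\rangle|\le\eta\qquad(k,l\in\Gamma).\tag{13}$$

Both properties persist if $c$ is decreased, $M_0$ is increased or points $p_s$ are added. We may therefore establish them separately.

Suppose that $k_\alpha\to\infty$, $d_{k_\alpha}(p_0)\to0$ and $x_{k_\alpha}\rightharpoonup u$. By (9) and Lemma 2.2, $u\in F$ and $\bar y_{k_\alpha}\rightharpoonup u$. The closed convex hull of the orbit is weakly metrizable, so $\nabla f$ is weak-to-weak continuous on it. Hence

$$\xi_{k_\alpha}\rightharpoonup\nabla f(u)-\nabla f(z).\tag{14}$$

If (12) failed for all $c$ and $M_0$, we would obtain such a net with $\langle\xi_{k_\alpha},w-z\rangle>\eta$. This contradicts (14) and (10).

If (13) failed for all choices of $c$, $M_0$ and the finite set $\{p_s\}$, we would obtain two such nets $(k_\alpha)$ and $(l_\alpha)$ with the following properties. They satisfy $V_{k_\alpha}(p)-V_{l_\alpha}(p)\to0$ for every $p\in F$, and they violate the conclusion of (13). By Lemma 2.2, the weak limits of $x_{k_\alpha}$ and $x_{l_\alpha}$ coincide. Then (14) gives $\xi_{k_\alpha}-\xi_{l_\alpha}\rightharpoonup0$, a contradiction. The claim is proved.

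*Step 3: Counting changes along the chain.* For $1\le s\le r$, put

$$W_k^s:=V_k(p_s)+\sum_{l\ge1}|\varepsilon_l(p_s)|-\sum_{l\ge1}G(k,l)\varepsilon_l(p_s).$$

This sequence is nonnegative and bounded, and $W^s\le AW^s$ by (7). Thus $t\mapsto W^s_{Z_t}$ is a nonnegative submartingale under each $\mathbb P_n$.

By dominated convergence, $W^s_k-V_k(p_s)$ has a limit as $k\to\infty$. After increasing $M_0$, we may assume that it oscillates by less than $c/2$ on $k>M_0$, for every $s$.

Let $M\ge M_0$ and $n>M$. We define stopping times $\theta_1\le\theta_2\le\cdots$. Let $\theta_1$ be the first time $t$ with $Z_t\in\Gamma\cap(M,\infty)$. Let $\theta_{i+1}$ be the first such time after $\theta_i$ at which

$$\max_s|V_{Z_t}(p_s)-V_{Z_{\theta_i}}(p_s)|>c .$$

If there is no such time, the stopping time is set equal to $n$, by which time the chain is at $0$. Let $N$ be the number of indices $i$ with $\theta_i<n$, and write $k_i:=Z_{\theta_i}$.

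For a nonnegative submartingale $Y$, optional sampling gives

$$\mathbb E_n\big(Y_{\theta_{i+1}}-Y_{\theta_i}\big)^2\le\mathbb E_nY_{\theta_{i+1}}^2-\mathbb E_nY_{\theta_i}^2 .$$

For each $i<N$, one of the processes $W^s_{Z_t}$ changes by more than $c/2$ between $\theta_i$ and $\theta_{i+1}$. Summing over $i$ and $s$, we obtain

$$\mathbb E_nN\le N^*:=1+4c^{-2}\sum_s\sup_k(W^s_k)^2 .$$

The constant $N^*$ depends neither on $n$ nor on $M$.

Put $\Xi:=\xi_{k_N}$ if $N\ge1$, and $\Xi:=0$ otherwise. With the convention $\xi_{k_0}:=0$,

$$\Xi=\sum_{i\ge1}\mathbf 1_{\{\theta_i<n\}}\big(\xi_{k_i}-\xi_{k_{i-1}}\big).$$

On $\{\theta_i<n\}$ we have $k_i>M>m$. Applying the strong Markov property at $\theta_i$ to each term, we find

$$\big|\mathbb E_n\langle\Xi,x_\sigma-w_m\rangle\big|\le2RN^*\sup_{k>M}\|\mathbb E_kx_\sigma-w_m\| .\tag{15}$$

By Proposition 3.2(i), the right-hand side is at most $\eta$ when $M$ is large.

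*Step 4: Conclusion.* We have

$$\mathbb P_n\big(\tau>M,\ d_\tau(p_0)>c\big)\le\frac1c\Big(\sup_{k>M}\sum_{j\le m}a_{k,j}\Big)\sum_kG(n,k)d_k(p_0).$$

The columns of $A$ tend to zero. So, by (8), this is at most $\eta$ for all $n$ once $M$ is large. Fix $M$ so that this bound holds and the right-hand side of (15) is at most $\eta$. As $n\to\infty$,

$$\mathbb P_n(\tau\le M)\to\mathbb P\big(Z\cap(m,M]\ne\emptyset\big)\le\sum_{j>m}\nu_j<\eta .$$

Thus, for large $n$, the event $\Omega:=\{\tau\in\Gamma\cap(M,\infty)\}$ has probability at least $1-2\eta$.

On $\Omega$, the state $\tau$ is the last one visited above $M$. Hence $N\ge1$ and $\max_s|V_\tau(p_s)-V_{k_N}(p_s)|\le c$. Now write

$$\langle\xi_\tau,x_\sigma-z\rangle=\langle\Xi,x_\sigma-w_m\rangle+\langle\xi_\tau-\Xi,x_\sigma-w_m\rangle+\langle\xi_\tau,w_m-w\rangle+\langle\xi_\tau,w-z\rangle .$$

The four terms are estimated as follows.

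- The first has expectation at most $\eta$, by (15).
- The second is at most $\eta$ on $\Omega$, by (13), and at most $4R^2$ elsewhere.
- The third is at most $2R^2\eta$.
- The fourth is at most $\eta$ on $\Omega$, by (12), and at most $2R^2$ elsewhere.

From (11) we conclude that $\limsup_nV_n(z)\le(4+14R^2)\eta$. Since $R$ does not depend on $\eta$, it follows that $V_n(z)\to0$. □

**Remark 5.2.** The assumptions on $f$ hold for $\frac12\|\cdot\|^2$ in Hilbert space and for $\frac1q\|\cdot\|^q$ in $\ell_q$, $1<q<\infty$. In the Hilbert case, (10) says that $z$ is the fixed point nearest to $w$.

The Halpern iteration is $\bar y_n=\alpha_nx_0+(1-\alpha_n)x_{n-1}$, where $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. It has $G(n,k)=\prod_{k<i\le n}(1-\alpha_i)\to0$ for $k\ge1$, so that $w=x_0$. ◊

## 6 Necessity of the conditions on the matrix

In the next two results, $X=K$ is a separable infinite-dimensional Hilbert space and $f=\frac12\|\cdot\|^2$. We use a slow rotation through an orthonormal basis. This device goes back to the counterexamples of Genel and Lindenstrauss [9] and Hundal [11]. Here its speed is adapted to the chain.

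**Lemma 6.1** (Slow rotation)**.** *Let $A$ be ergodic and of Picard type. There is a weakly null sequence of unit vectors $u_k\in\ell_2$, with nonnegative coordinates, such that*

$$\mathbb E_k\prod_{t\ge0}\langle u_{Z_t},u_{Z_{t+1}}\rangle\ge\frac34\qquad\text{for all }k .$$

*Proof.* Let $\{e_i\}_{i\ge0}$ be the standard basis. For $i\in\mathbb N$ and $s\in[0,1]$, put

$$\gamma(i+s):=\cos(\pi s/2)\,e_i+\sin(\pi s/2)\,e_{i+1}.$$

Then $1-\langle\gamma(t),\gamma(t')\rangle\le\frac{\pi^2}{8}|t-t'|^2$. With $t_l:=\frac1{10}\sum_{i=1}^l1/i$, we have $t_l\to\infty$ and

$$\sum_{l\ge0}\ \max_{r=1,2}\big(1-\langle\gamma(t_l),\gamma(t_{l+r})\rangle\big)\le\frac{\pi^2}{200}\cdot\frac{\pi^2}{6}<\frac18 .\tag{16}$$

We choose $0=m_0<m_1<\cdots$ recursively, and write $B_l:=[m_l,m_{l+1})$. Since $Z$ is $\mathbb P$-almost surely infinite, we can take $m_{l+1}$ so large that $\mathbb P(Z\cap B_l=\emptyset)<2^{-l-4}$. By Proposition 3.2(i), we can also take $m_{l+2}$ so large that

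$$\mathbb P_k(Z\cap B_l=\emptyset)<2^{-l-4}\qquad\text{for all }k\ge m_{l+2}.$$

Put $u_k:=\gamma(t_l)$ for $k\in B_l$.

Let $k\in B_i$. With $\mathbb P_k$-probability at least $7/8$, the chain meets every $B_l$ with $l\le i-2$. On this event it enters each block at most once, and does so from one of the two blocks above it. By (16), the product is then at least $7/8$. The product is always nonnegative, and $(7/8)^2>3/4$. □

**Proposition 6.2** (Divergent orbits)**.** *Let $A$ be an averaging matrix. In each of the following cases there are a strictly R-BSNE operator with a fixed point and an $A$-orbit with the stated property.*

(i) *$A$ is not ergodic: neither $\{x_n\}$ nor $\{y_n\}$ converges weakly.*

(ii) *$A$ is ergodic and of Picard type: neither sequence converges in norm.*

(iii) *$A$ is ergodic and of Picard type, and $\liminf_kg_k=0$: $\{x_n\}$ does not converge weakly.*

(iv) *$A$ is ergodic and of Picard type, and does not neglect thin sets: $\{y_n\}$ does not converge weakly.*

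*Proof.* For (i), choose $k\ge1$ such that $G(n,k)$ diverges, and a unit vector $e$. Then $x_n=y_n=G(n,k)e$ is an orbit of the identity, with a single error at the index $k$.

Now let $A$ be ergodic and of Picard type. Write $X=\mathbb Re\oplus\ell_2\oplus H'$, where $e$ is a unit vector and $H'$ has an orthonormal basis $\{e_k'\}_{k\ge1}$. Take $\{u_k\}$ from Lemma 6.1, and let $S\subset\{1,2,\dots\}$ be a set to be chosen later.

We define a subset $S'\subset S$ and numbers $h_k,\rho_k$ recursively, starting from $h_0=0$ and $\rho_0=1$. For $k\ge1$, put

$$\bar h_k:=(Ah)_k,\qquad\bar\rho_k:=\sum_{j<k}a_{k,j}\rho_j\langle u_j,u_k\rangle .$$

If $k\in S$ and $\bar h_k<1/2$, we put $k$ into $S'$ and set $h_k:=1$, $\rho_k:=0$. Otherwise we set $h_k:=\bar h_k$, $\rho_k:=\bar\rho_k$.

By induction, $h_k=\mathbb P_k(Z\cap S'\ne\emptyset)$. Also by induction, $\bar\rho_k$ is the expectation of the product in Lemma 6.1 over the event $\{Z\cap S'\cap[0,k)=\emptyset\}$. Consequently,

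$$\bar h_k\le h_k,\qquad h_k\ge\tfrac12\ \ (k\in S),\qquad\bar\rho_k\ge\tfrac34-\bar h_k .\tag{17}$$

By Proposition 3.2(ii), $\mathbb E\,h_{\sigma_M}\le\mathbb P(Z\cap S\neq\emptyset)$. Since $\sigma_M\to\infty$ almost surely, Fatou's lemma gives

$$\liminf_kh_k\le\mathbb P(Z\cap S\ne\emptyset).\tag{18}$$

Set

$$x_k:=\tfrac18h_ke+\rho_ku_k,\qquad y_k:=(Ax)_k+2^{-k}e_k',\qquad F:=\{\lambda e:\lambda\ge0\}.$$

The points $y_k$ are distinct and lie outside $F$. Define $Ty_k:=x_k$, and let $T$ be the nearest point projection onto $F$ at all other points. Then (4) holds. We claim that

$$\|Ty-p\|^2\le\|y-p\|^2-\tfrac35\|y-Ty\|^2\qquad(y\in X,\ p\in F).\tag{19}$$

This is clear if $y$ is not one of the $y_k$. If $k\notin S'$, then $x_k$ is the orthogonal projection of $y_k$ onto $\operatorname{span}\{e,u_k\}$, which contains $F$. So (19) holds in this case too.

If $k\in S'$, then $x_k=e/8$ and $y_k=se+v$, where $0\le s\le1/16$ and $v\perp e$. By (17), $\|v\|\ge\bar\rho_k\ge1/4$. For $p=\lambda e$ with $\lambda\ge0$,

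$$\begin{aligned}\|y_k-p\|^2-\|x_k-p\|^2&=\|v\|^2+s^2-\tfrac1{64}+2\lambda\big(\tfrac18-s\big)\\&\ge\|v\|^2-\tfrac1{64}\ \ge\ \tfrac35\big(\|v\|^2+\tfrac1{64}\big)\ \ge\ \tfrac35\|y_k-x_k\|^2 .\end{aligned}$$

This proves (19).

Next, suppose that $v_i\rightharpoonup v$ and $\|v_i-Tv_i\|\to0$. No $y_k$ occurs infinitely often among the $v_i$, because $y_k\ne x_k$. Since $u_k\rightharpoonup0$, the weak limit $v$ of $\{Tv_i\}$ belongs to $F$. Thus $\widehat{\operatorname{Fix}}(T)=F$, and $T$ is strictly R-BSNE by (19).

It remains to choose $S$.

For (ii), take $S=\emptyset$. Then $x_k\rightharpoonup0$ and $y_k\rightharpoonup0$, whereas $\langle x_k,u_k\rangle=\langle y_k,u_k\rangle\ge3/4$.

For (iii), take an infinite set $S$ with $\sum_{k\in S}g_k<1/4$. By (17) and (18), $\langle x_k,e\rangle=h_k/8$ diverges.

For (iv), take a thin set $S$ with $\delta:=\limsup_n\sum_{j\in S}a_{n,j}>0$. Deleting finitely many elements does not change $\delta$, so we may assume that $0\notin S$ and $\mathbb P(Z\cap S\ne\emptyset)<\delta/2$. By (17) and (18),

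$$\liminf_k\bar h_k<\delta/2\le\limsup_k\bar h_k .$$

Hence $\langle y_k,e\rangle=\bar h_k/8$ diverges. □

Theorems 4.2 and 5.1 and Proposition 6.2 together give the following result.

**Theorem 6.3** (Classification of averaging matrices)**.** *Let $A$ be an averaging matrix. Consider all $A$-orbits, for all data $(X,f,K,T)$ that satisfy the hypotheses of Theorem 5.1.*

(i) *$\{x_n\}$ always converges in norm if and only if $A$ is ergodic and of Halpern type. The same holds for $\{y_n\}$.*

(ii) *$\{x_n\}$ always converges weakly if and only if $A$ is ergodic, and either $A$ is of Halpern type or $\liminf_kg_k>0$.*

(iii) *$\{y_n\}$ always converges weakly if and only if $A$ is ergodic, and either $A$ is of Halpern type or $A$ neglects thin sets.*

*Whenever these conditions hold, the limits are fixed points of $T$. The conditions are already necessary for $X=K=\ell_2$ and $f=\frac12\|\cdot\|^2$.*

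**Remark 6.4** (The role of the errors)**.** The necessity statements concern orbits with summable errors, and (ii) would be false for exact orbits. To see this, split $\mathbb N$ into consecutive blocks $I_0=\{0\},I_1,I_2,\dots$ whose sizes tend to infinity. Let each row indexed by $I_i$ be uniform on $I_{i-1}$. This matrix is of Picard type and $g_k=1/|I_i|$ on $I_i$. Nevertheless, its exact orbits are Picard orbits with repetitions.

We also make no claim of necessity for smaller classes of operators, such as the nonexpansive ones. ◊

## 7 Applications

We now compute the invariants for two families of weights, and then turn to common fixed points.

### 7.1 Stationary memory

Let $\mu$ be a probability distribution on $\{1,2,\dots\}$ whose support has greatest common divisor $1$. Let $\bar\mu:=\sum_ll\mu_l\in[1,\infty]$ be its mean, and consider

$$\bar y_n=\sum_{l\ge1}\mu_l\,x_{\max\{n-l,0\}} .\tag{20}$$

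Continuous-time equations with convolution memory were studied by Baillon and Clément [1].

**Corollary 7.1** (Finite and infinite mean delay)**.** *Consider an orbit with the weights (20).*

(i) *If $\bar\mu<\infty$, and $f$, $T$ and the orbit are as in Theorem 4.2(a) or (b), then $\{x_n\}$ converges weakly to a point of $F$.*

(ii) *If $\bar\mu<\infty$, $\mu_1\mu_2>0$ and $f$ is totally convex on bounded sets, then the same conclusion holds for every strictly R-QBNE operator with $F\ne\emptyset$.*

(iii) *If $\bar\mu=\infty$, and $f$ and $T$ are as in Theorem 5.1, then $\{x_n\}$ converges in norm to a point $z\in F$ satisfying (10) with $w=x_0$. If $\bar\mu<\infty$, norm convergence can fail for such $f$ and $T$.*

*Proof.* For $1\le k\le n$, the number $G(n,k)$ is the probability that a renewal process with step distribution $\mu$ visits $n-k$. By the renewal theorem [8, Chapter XIII], it tends to $1/\bar\mu$ as $n\to\infty$. Thus the matrix is ergodic and $g_k=1/\bar\mu$ for $k\ge1$.

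If $\bar\mu<\infty$, then $\liminf_kg_k>0$. If $\bar\mu=\infty$, then $\nu_0=1$. In (ii) the matrix is overlapping, because $a_{j+1,j}\,\omega(j+1,j)\ge\mu_1\min\{\mu_1,\mu_2\}$ for $j\ge2$. Now apply Theorems 4.2 and 5.1 and Proposition 6.2(ii). □

### 7.2 Weights comparable to a weighted mean

Let $b_j>0$ and $B_n:=\sum_{j<n}b_j\to\infty$. Suppose that, for some constants $c,C>0$,

$$c\,b_j/B_n\le a_{n,j}\le C\,b_j/B_n\qquad(0\le j<n).\tag{21}$$

The case $c=C=1$ is the Krasnosel'skii–Mann iteration. In general, (21) imposes no recursive relation between consecutive rows.

**Corollary 7.2** (Comparable weights)**.** *Let $A$ satisfy (21), and let $f$ be totally convex on bounded sets. Let $T$ be strictly R-QBNE with $F\ne\emptyset$. Assume that $T$ is strictly R-BSNE or that $\limsup_kb_k/B_{k+1}<1$. Then, for every $A$-orbit, $\{y_n\}$ converges weakly to a point of $F$.*

*Proof.* Put $\theta:=c/C$. For $n>M\ge j$ we have $\mathbb P_n(\sigma_M=j)=\sum_{l>M}G(n,l)a_{l,j}$, and these numbers sum to $1$ over $j\le M$. Hence (21) gives

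$$\theta\,b_j/B_{M+1}\le\mathbb P_n(\sigma_M=j)\le\theta^{-1}b_j/B_{M+1}.\tag{22}$$

Fix $k$, and let $h_n:=G(n,k)\in[0,1]$. Then $h_n=\mathbb E_nh_{\sigma_M}$ for $n>M\ge k$. By (22), the laws of $\sigma_M$ for the different $n>M$ have a common part of mass $\theta$. Each of them gives mass at most $\theta^{-1}B_{m+1}/B_{M+1}$ to $[0,m]$. Therefore, for $M>m\ge k$,

$$\operatorname*{osc}_{n>M}h_n\le(1-\theta)\operatorname*{osc}_{j>m}h_j+2\theta^{-1}B_{m+1}/B_{M+1}.$$

Letting $M\to\infty$ and then $m\to\infty$, we see that $\{h_n\}$ converges. So $A$ is ergodic, and (22) also holds for $\mathbb P$.

It follows that $\mathbb P(\sigma_M\le m)\to0$ as $M\to\infty$ for each $m$. Thus $A$ is of Picard type. For a thin set $S$,

$$\sum_{j\in S}a_{n,j}\le C\theta^{-1}\,\mathbb P(\sigma_{n-1}\in S)\to0 ,$$

so $A$ neglects thin sets. If $T$ is strictly R-BSNE, Theorem 4.2(b) applies.

For the other case, note that $g_k=\mathbb P(\sigma_k=k)$ lies between $\theta b_k/B_{k+1}$ and $\theta^{-1}b_k/B_{k+1}$. Also $\omega(k,j)\ge cB_j/B_k$. Hence

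$$\sum_{k>j}g_ka_{k,j}\,\omega(k,j)\ge\theta c^2b_jB_j\sum_{k>j}\frac1{B_k}\Big(\frac1{B_k}-\frac1{B_{k+1}}\Big)\ge\frac{\theta c^2b_jB_j}{2B_{j+1}^2}\ge\frac{\theta^2c^2}{2}\cdot\frac{B_j}{B_{j+1}}\,g_j .$$

Since $B_j/B_{j+1}=1-b_j/B_{j+1}$, the matrix is overlapping, and Theorem 4.2(c) applies. □

**Remark 7.3.** Take $b_j=1$. In Hilbert space, nonexpansive operators are strictly R-QBNE for $f=\frac12\|\cdot\|^2$, by the demiclosedness principle. So the means in Mann's process converge weakly for every nonexpansive $T:K\to K$ with a fixed point, and for arbitrary weights satisfying $c/n\le a_{n,j}\le C/n$. Here $g_k\to0$, so by Remark 3.5 none of these matrices is concentrating. ◊

### 7.3 Common fixed points

Let $f:X\to\mathbb R$ be admissible, and bounded, uniformly continuous and totally convex on bounded sets. Let $T_1,\dots,T_N:K\to K$ be fully R-BSNE operators with a common fixed point. By [14, Proposition 4.5], $T:=T_N\circ\cdots\circ T_1$ is fully R-BSNE and $\operatorname{Fix}(T)=\bigcap_i\operatorname{Fix}(T_i)$.

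Theorem 4.2(b) therefore applies to $T$. For every ergodic matrix that neglects thin sets, the means $y_n$ converge weakly to a common fixed point of the $T_i$. If, in addition, $f$ is cofinite and $\nabla f$ is weakly sequentially continuous, then Theorem 5.1 gives norm convergence to a common fixed point for every ergodic matrix of Halpern type.
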